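# The minimal penalty for counting change points under a generalised Ornstein–Uhlenbeck framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of change points in the drift of an Ornstein–Uhlenbeck (OU) process with periodic mean is usually chosen by an information criterion. This paper determines, up to a bounded term, how small the penalty can be. We consider a continuous record of length $T$ with known volatility and a fixed number of mean-reverting regimes of length proportional to $T$. The mean uses $p$ smooth, locally linearly independent basis functions whose span contains the constants. The criterion is minimised over unrestricted drift parameters and any number of fitted regimes of length at least $h$, where $h$ is bounded away from zero and at most $\sqrt T$. A penalty $\beta=o(T)$ per change point is consistent if and only if $\beta-\beta^*\to\infty$, where
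$$\beta^*=\log\frac Th+\frac{p+3}2\log\log T+(p+2)\log_+\frac{\log T}h-3\log_+\frac{\sqrt{\log T}}h .$$
The first two terms are those predicted by chi-square theory. The other two produce phase transitions at $h=\sqrt{\log T}$ and $h=\log T$. For fixed $h$, the threshold is $\log T+(3p/2+2)\log\log T$.

## 1. Introduction

We study the number of structural changes in the drift of the generalised OU process
$$dX_t=\Big(\sum_{k=1}^p\mu_k\varphi_k(t)-aX_t\Big)dt+\sigma\,dW_t,\qquad 0<t\le T,\tag{1.1}$$
where the $\varphi_k$ are known periodic functions and $W$ is a Brownian motion. The model describes prices that revert to a seasonal level. Dehling et al. (2010) estimated its parameters, and Dehling et al. (2014) tested for one change.

Chen, Mamon and Davison (2016) allowed several changes. They selected their number by a Schwarz criterion with penalty $(p+1)\log(T/\Delta_t)$ per change point, where $\Delta_t$ is the sampling step. Their Proposition 5.1 compares the true number with each fixed competitor. Their algorithms impose a minimal regime length $h$, which is a quarter of a year in their 22-year oil price series. For at most one change, Chen, Mamon and Nkurunziza (2016) found that $\log T$ may replace $\log(T/\Delta_t)$ asymptotically. Nkurunziza and Fu (2019) developed restricted and shrinkage estimation with several changes.

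Consistency results for neighbouring models go back to Yao (1988). Zheng et al. (2019) proved that $(2+\epsilon)\log T$ suffices for three Gaussian signal models, and Fearnhead and Fryzlewicz (2024) review the mean-change case. Verzelen et al. (2020) obtained optimal rates with a multiscale penalty. For dependent data, Davis and Yau (2013) treated minimum description length, and a recent state-space result (arXiv:2612.07424) uses a penalty growing faster than $\log T$. We know of no necessary and sufficient condition on the penalty for (1.1).

Scan statistics suggest an answer. For a Gaussian mean of dimension $d$, the largest log-likelihood ratio over a trimmed family of intervals exceeds $y$ with probability of order $y^{d/2+1}e^{-y}$ (Siegmund and Venkatraman, 1995; Jarušková and Piterbarg, 2011). A spurious interior regime uses two change points, and there are about $T/h$ places for it. With $d=p+1$, this predicts the threshold
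$$\beta^{\chi}=\log(T/h)+\tfrac{p+3}2\log\log T .$$

This paper makes three contributions, under the assumptions of Section 2. First, we prove a lower bound on the penalty which shows that this prediction fails whenever $h=o(\log T)$. Second, we prove a matching upper bound with no cap on the number of fitted changes. Third, we locate two phase transitions in the dependence on $h$. For fixed $h$, each further seasonal coefficient adds $\frac32\log\log T$ to the threshold, three times the predicted amount.

We use mixture martingales (Robbins, 1970), a change of measure to a mixture of alternatives (Siegmund and Yakir, 2000), and multiscale truncation in the manner of Dümbgen and Spokoiny (2001). The new ingredient is a count of the strongly mean-reverting regimes that a short stretch of noise can imitate.

Section 2 formulates the problem and Section 3 collects likelihood properties. Section 4 bounds the gain from spurious regimes. Section 5 gives the main result and Section 6 concludes. Proofs are in the appendices.

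## 2. Problem description

Put $\varphi=(\varphi_1,\dots,\varphi_p)^\top$, $z_t=(\varphi(t)^\top,-X_t)^\top$ and $\theta=(\mu_1,\dots,\mu_p,a)^\top$. The drift is $\theta^{(j)\top}z_t$ on the $j$th regime $(\tau_{j-1},\tau_j]$, where $\tau_0=0$ and $\tau_{m^0+1}=T$.

**Assumption 1.** The path is observed continuously and $\sigma$ is known. We have $\tau_j=s_jT$ with $0<s_1<\dots<s_{m^0}<1$ and $m^0\ge0$. The quantities $m^0$, $s_j$, $\theta^{(j)}$ and the deterministic value $X_0$ do not depend on $T$. Every $a^{(j)}$ is positive, and $\theta^{(j)}\ne\theta^{(j+1)}$.

**Assumption 2.** The $\varphi_k$ are $1$-periodic, continuously differentiable and linearly independent on every interval of positive length. Their span $V$ contains the constants.

**Assumption 3.** The minimal regime length $h=h_T$ satisfies $h_0\le h\le\sqrt T$ for a constant $h_0>0$.

Assumption 2 covers the classical OU process and every finite trigonometric system containing the constant. Dividing $X$ by $\sigma$, we take $\sigma=1$.

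A partition of $[0,T]$ into intervals $I_0,\dots,I_m$ is *admissible* if every interval has length at least $h$. Maximising over admissible partitions, define
$$\mathcal{IC}(m)=-2\max\sum_{i=0}^m\sup_{\theta\in\mathbb R^{p+1}}\Big\{\int_{I_i}\theta^\top z_t\,dX_t-\frac12\int_{I_i}(\theta^\top z_t)^2dt\Big\}+(m+1)\beta .\tag{2.1}$$
This is criterion (5.1) of Chen, Mamon and Davison (2016), with $\beta=(p+1)\phi(T)$. Let $\hat m$ be any minimiser over all feasible $m$.

## 3. Likelihood properties

Throughout, $x=\log T$, $h_1=h_0/2$ and $T$ is large. Positive constants $c,C$ may change between occurrences and do not depend on $T$, $h$ or $\beta$. We identify $f\in V$ with its coefficient vector, whose norm is $|f|$.

### 3.1. Log-likelihood ratio

Let $\theta_t^0$ be the true parameter at time $t$. With $\delta_t=(\theta-\theta^0_t)^\top z_t$, set
$$\mathcal L_I(\theta)=\int_I\delta_t\,dW_t-\frac12\int_I\delta_t^2\,dt,\qquad \Lambda(I)=\sup_\theta\mathcal L_I(\theta)\ge0 .$$
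Minimising (2.1) is equivalent to maximising $\sum_i\Lambda(I_i)-m\beta/2$. Splitting an interval never decreases $\sum_i\Lambda(I_i)$. Define
$$Q_I=\int_Iz_tz_t^\top dt,\qquad r_I=\int_Iz_t\,dW_t,\qquad R_I^2=\min_{g\in V}\int_I(X_t-g(t))^2dt .$$

An interval is *pure* if it lies in the closure of one regime. On a pure interval we also write $\mathcal L_I$ as a function of $d=\theta-\theta^0=(f,b)\in V\times\mathbb R$. Then
$$\delta_t=f(t)-bX_t,\qquad \mathcal L_I(d)=d^\top r_I-\tfrac12d^\top Q_Id,\qquad \Lambda(I)=\tfrac12r_I^\top Q_I^{-1}r_I .$$

Assumption 2 gives $|\varphi(t)|\asymp1$ and $\|f\|_\infty+\|f'\|_\infty\le C|f|$. By compactness, periodicity and the Schur complement formula,
$$\int_If^2\asymp|I|\,|f|^2,\qquad\det Q_I\asymp|I|^pR_I^2\qquad(|I|\ge h_1).\tag{3.1}$$

### 3.2. Uniform properties of the path

**Proposition 3.1.** *Under Assumptions 1–2, there is a constant $K$ such that, with probability tending to one:*

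*(a) $\int_IX_t^2dt\le K(|I|+x)$ for all $I$ with $|I|\ge h_1$;*

*(b) $R_I^2\ge|I|^2/\{K(|I|+x)\}$ for all pure $I$ with $|I|\ge h_1$;*

*(c) $|X_u-X_v|\le K\sqrt{x\eta}$ whenever $|u-v|\le\eta$ and $1/T\le\eta\le1$.*

*Proof:* See Appendix A.

Let the stopping time $\zeta$ be the infimum of those $t$ for which one of (a)–(c) fails within $[0,t]$. Thus $P(\zeta=\infty)\to1$. The trace and determinant bounds imply that
$$\text{all eigenvalues of }Q_I\text{ are of order }|I|\text{ for pure }I\subset[0,\zeta)\text{ with }|I|\ge x.\tag{3.2}$$

**Proposition 3.2.** *Under Assumptions 1–2, there are random variables $K_T\ge1$ with $K_T=O_p(1)$ such that every pure interval $J$ with a true change point as an endpoint satisfies*
$$|r_J|\le K_T(1+|J|)^{1/2}\log^{2/5}(2+|J|),\qquad \operatorname{tr}Q_J\le K_T(1+|J|).$$
*If also $|J|\ge h_1$, the least eigenvalue of $Q_J$ is at least $|J|/K_T$.*

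*Proof:* See Appendix A.

## 4. The gain from spurious regimes

For a length $\ell$, put $\alpha=\max(1,x/\ell)$, $\rho=\min(1,\ell/\sqrt x)$ and
$$N_0=\rho\,\alpha^px^{(p+1)/2},\qquad N_1=\rho^2\alpha^2x,\qquad N(\ell)=N_0N_1,\qquad B=\sqrt{N_1/\ell}.$$
The function $N$ is non-increasing. It equals $\ell^{1-p}x^{3p/2+2}$ for $\ell\le\sqrt x$, and $x^{(p+3)/2}$ for $\ell\ge x$. The threshold in the abstract, where $\log_+=\max(\log,0)$, is
$$\beta^*=\log\{TN(h)/h\}.\tag{4.1}$$

The following heuristic for $\ell=1$ explains these quantities. Noise can gain $x$ in log likelihood by imitating a regime of speed about $x$, which holds the path close to a curve $g\in V$. Such a regime determines $g$ to within $1/x$. The initial value of $g$ has a range of order one, and its other $p-1$ coordinates have ranges of order $\sqrt x$. The speed has about $\sqrt x$ distinguishable values. Altogether there are $x\cdot x^{3(p-1)/2}\cdot x^{1/2}=x^{3p/2}=N_0$ distinguishable regimes, as in a regular model of dimension $3p$. On entry the drift is of order $x$, so there are $x^2=N_1$ distinguishable entry times.

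### 4.1. Upper bounds

A *box* of scale $\ell\in\{2^ih/2:i\ge0\}$, $\ell\le T$, consists of the pure intervals $[s,t]$ of one given regime with $n\ell\le s\le(n+1)\ell$ and $\ell\le t-s\le2\ell$, for a given integer $n$. Put
$$w(\ell,y)=\begin{cases}N(\ell),&\ell\le x,\\(1+y)^{(p+3)/2},&\ell>x.\end{cases}$$

**Proposition 4.1.** *Under Assumptions 1–3, for every box $\mathcal B$ of scale $\ell$, every stopping time $\nu$ and $0\le y\le2x$,*
$$P\big(\exists\,[s,t]\in\mathcal B:\ s\ge\nu,\ t<\zeta,\ \Lambda([s,t])\ge y\mid\mathcal F_\nu\big)\le Cw(\ell,y)e^{-y}.$$

*Proof:* See Appendix B.

Let $t^-<t^+$ be deterministic times with $t^+-t^-\ge cT$. A *chain* is a sequence $I_0,\dots,I_k$ of adjacent intervals in one regime, each of length at least $h/2$, which begins within $h$ of $t^-$ and ends within $h$ of $t^+$.

**Proposition 4.2.** *Under Assumptions 1–3, suppose that $\beta\le2x$ and $\beta-\beta^*\to\infty$. Then the supremum of $\sum_i\Lambda(I_i)-k\beta/2$ over all chains with $k\ge1$ tends to $-\infty$ in probability. The supremum over chains with $k=0$ is $O_p(1)$.*

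*Proof:* See Appendix B.

### 4.2. Lower bound

**Proposition 4.3.** *Under Assumptions 1–3, there are constants $c,A_0>0$ with the following property. If $x/3\le y\le2x$, then with probability at least*
$$1-\exp(-ce^{\beta^*-y})-o(1)$$
*the middle third of the first regime contains an interval $I$ with $h\le|I|\le A_0h$ and $\Lambda(I)\ge y$.*

*Proof:* See Appendix C.

## 5. Estimating the number of change points

**Proposition 5.1.** *Suppose that Assumptions 1–3 hold and $0\le\beta=o(T)$. Then*
$$P(\hat m=m^0)\to1\quad\text{if and only if}\quad\beta-\beta^*\to\infty .$$
*Moreover, $P(\hat m<m^0)\to0$, and there is a constant $c>0$ such that*
$$P(\hat m>m^0)\ge1-\exp(-ce^{\beta^*-\beta})-o(1).\tag{5.1}$$

*Proof:* See Appendix D.

The next two corollaries follow by evaluating (4.1).

**Corollary 5.1.** *Under Assumptions 1–2, let $h=(\log T)^\gamma$ with $\gamma\ge0$, and let $\beta=\log T+\kappa\log\log T$. Then $\hat m$ is consistent if and only if $\kappa>\kappa^*(\gamma)$, where*
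$$\kappa^*(\gamma)=\begin{cases}(3p+4)/2-p\gamma,&0\le\gamma\le1/2,\\(3p+7)/2-(p+3)\gamma,&1/2\le\gamma\le1,\\(p+3)/2-\gamma,&\gamma\ge1.\end{cases}$$
*If $\kappa<\kappa^*(\gamma)$, then $P(\hat m>m^0)\to1$.*

**Corollary 5.2.** *Under Assumptions 1–3, $\beta^*=\beta^\chi$ when $h\ge\log T$. If $h=o(\log T)$, every penalty $\beta^\chi+O(1)$ gives $P(\hat m>m^0)\to1$.*

For the classical OU process with fixed $h$, the coefficient of $\log\log T$ is therefore $7/2$, against the predicted value $2$. For fixed $\Delta_t$, using the Schwarz penalty $(p+1)\log(T/\Delta_t)$ in (2.1) remains consistent without any cap on $m$. With fixed $h$, this penalty can be lowered to $\log T+(3p/2+2)\log\log T$ plus any term tending to infinity, and no further.

## 6. Conclusion

Under Assumptions 1–3, we have found the exact condition for a linear penalty of order $o(T)$ to count change points consistently. The chi-square threshold is correct up to a bounded term precisely when the minimal regime length is at least of order $\log T$. Shorter fitted regimes can exploit fast mean reversion, which changes both the effective number of parameters and the precision with which a regime's start is dated.

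The lower bound concerns criterion (2.1) and does not apply to all estimators of $m^0$. We have not treated the Riemann-sum criterion at a given sampling step, nor identified the limiting error probability when $\beta-\beta^*$ converges.

## Appendix A. Proofs of the propositions in Section 3

**Lemma A.1.** *There is $c_0>0$, depending only on $p$, with the following property. Suppose that $dX_u=(F(u)-\lambda X_u)du+dW_u$ on a deterministic interval $I=[s,t]$, with $F$ deterministic and bounded. If $n\ge1$ is an integer and $0\le\lambda|I|\le n$, then*
$$P(R_I^2\le c_0|I|^2/n\mid\mathcal F_s)\le e^{-c_0n}.$$

*Proof.* Cut $I$ into $n$ blocks of length $\eta=|I|/n$. On each block $J$, choose a unit vector $\psi_J\in L^2(J)$ that is orthogonal to $V$ and constant on each of $p+1$ equal sub-blocks. Such a vector exists because $\dim V=p$. With $\xi_J=\int_J\psi_JX$, we have $R_I^2\ge\sum_J\xi_J^2$.

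Given the past at the start of $J$, the variable $\xi_J$ is Gaussian with variance
$$\int_J\Big(\int_{u\in J,\,u>v}\psi_J(u)e^{-\lambda(u-v)}du\Big)^2dv .$$
After rescaling, this is $\eta^2$ times a positive continuous function of $\lambda\eta\in[0,1]$ and of a point on a finite-dimensional unit sphere. It is therefore at least $c\eta^2$. The conditional expectation of $\exp(-\xi_J^2/\eta^2)$ is then at most $(1+2c)^{-1/2}=:e^{-2c_0}$. Iterate over the blocks and apply Markov's inequality. ∎

*Proof of Proposition 3.1.* The process $X$ is Gaussian with bounded mean and $|\operatorname{Cov}(X_u,X_v)|\le Ce^{-c|u-v|}$. Its covariance operator on $L^2(I)$ has norm at most $C$ and trace at most $C|I|$. Gaussian concentration gives
$$P\Big(\int_IX^2>C(|I|+u)\Big)\le e^{-u},\qquad u\ge0.\tag{A.1}$$

Apply (A.1) with $u=3x$, and Lemma A.1 with $n=\lceil C(|I|+x)\rceil$, to the $O(T^2)$ intervals with endpoints in $(h_1/4)\mathbb Z\cup\{T\}$. The lemma is used only for the pure ones. Both $\int_IX^2$ and $R_I$ increase with $I$, so (a) and (b) follow.

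Gaussian tail bounds on unit intervals give $\sup_{t\le T}|X_t|\le C\sqrt x$ with probability tending to one. On this event, $X_u-X_v=W_u-W_v+O(\sqrt x\,|u-v|)$. The reflection principle and a union bound over dyadic intervals of length at least $1/T$ now give (c). ∎

*Proof of Proposition 3.2.* Since $EX_t^4$ is bounded, the Burkholder–Davis–Gundy inequality gives
$$E\sup_{J\subset[\tau_j-2^i,\,\tau_j+2^i]}|r_J|^4\le C4^i .$$
Divide by $4^i(1+i)^{8/5}$ and sum over $i\ge0$ to obtain the bound on $r_J$.

Next take $|J|=2^ih_1$ and a large constant $K'$. By (A.1) and Lemma A.1, the bounds $\int_JX^2\le K'|J|$ and $R_J^2\ge c|J|/K'$ fail with probability at most $2e^{-cK'|J|}$. The sum of these probabilities over $i$ tends to zero as $K'\to\infty$, uniformly in $T$. The least eigenvalue of $Q_J$ is at least $\det Q_J/(\operatorname{tr}Q_J)^p$. Now use (3.1) and the monotonicity of $Q_J$ in $J$. ∎

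## Appendix B. Proofs of the upper bounds

*Proof of Proposition 4.1.* We may assume $y\ge1$. Suppose that $I=[s,t]$ is an interval as in the event, and put $\mathcal E=\{d:d^\top Q_Id\le9y\}$.

**Step 1: a large maximum gives a large integral.** Let $d_0=\{y/\Lambda(I)\}^{1/2}Q_I^{-1}r_I$. Then $d_0^\top Q_Id_0=2y$ and $\mathcal L_I(d_0)\ge y$. The unit $Q_I$-ball about $d_0$ lies in $\mathcal E$. Jensen's inequality on this ball gives
$$\sqrt{\det Q_I}\int_{\mathcal E}e^{\mathcal L_I(d)}\,\mathrm dd\ge ce^y.\tag{B.1}$$

**Step 2: the possible parameters.** Suppose first that $\ell\le x$. Let $d=(f,b)\in\mathcal E$ and $\langle b\rangle=1+|b|$. We have $b^2R_I^2\le\int_I\delta^2\le18x$. Together with Proposition 3.1(a), (b) and (3.1), this yields
$$|b|\le C\alpha,\qquad R_I\le C\sqrt x/\langle b\rangle,\qquad|f|\le C\sqrt\alpha\,\langle b\rangle.\tag{B.2}$$

Every point of $I$ lies in a subinterval of length $\eta=\min(1,h_1)/\langle b\rangle$. Somewhere in this subinterval, $|\delta|\le\sqrt{18x/\eta}$. By Proposition 3.1(c), the oscillation of $\delta$ on it is at most $C|f|\eta+K|b|\sqrt{x\eta}$. Hence $\sup_I|\delta|\le C\sqrt{x\langle b\rangle}$.

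For every $u\in I$, the set $\mathcal E$ is therefore contained in the $\mathcal F_u$-measurable set
$$\mathcal D_u=\big\{(f,b):|b|\le C\alpha,\ |f|\le C\sqrt\alpha\langle b\rangle,\ |f(u)-bX_u|\le C\sqrt{x\langle b\rangle}\big\}.$$
Put $\pi(d)=\ell^{p/2}\sqrt x/\langle b\rangle$. By (3.1) and (B.2), $\sqrt{\det Q_I}\le C\pi(d)$ on $\mathcal E$. For fixed $b$, the set $\mathcal D_u$ is the intersection of a ball and a slab. Thus
$$\int_{\mathcal D_u}\pi\le C\ell^{p/2}\sqrt x\int_{|b|\le C\alpha}\frac{(\sqrt\alpha\langle b\rangle)^{p-1}}{\langle b\rangle}\min\big(\sqrt\alpha\langle b\rangle,\sqrt{x\langle b\rangle}\big)\,db\le CN_0 .$$
Here we used $\ell=x/\alpha$ and $\min(\alpha^{3/2},\sqrt{x\alpha})=\rho\alpha^{3/2}=B$.

If $\ell>x$, use (3.2) and take $\mathcal D_u=\{|d|\le C\sqrt{y/\ell}\}$ and $\pi=\ell^{(p+1)/2}$. The mass is then at most $Cy^{(p+1)/2}$.

**Step 3: rounding the starting time.** Write $[u^-,u^+]$ for the range of starting times in the box, and put $u_0=\max(\nu,u^-)$. We may assume $u_0\le u^+$. Note that $u^+\le t<\zeta$. We define stopping times $u_k$, truncated at $u^+$, and an adapted vector process $H$.

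* If $\ell\le\sqrt x$, let $u_k=u_0+kB^{-2}$. On $[u_{k-1},u_k]$, put
$$H_u=\big(B,\ \alpha^{3/2}\{\varphi(u)-\varphi(u_{k-1})\},\ \alpha\{X_u-X_{u_{k-1}}\}\big).$$
Here $B^2=x\alpha$, so Proposition 3.1(c) gives $|H_u|\le CB$ before $\zeta$.
* If $\sqrt x<\ell\le x$, put $H_u=(\alpha^{3/2}\varphi(u),\alpha X_u)$.
* If $\ell>x$, put $H_u=\sqrt{y/\ell}\,z_u$.

In the last two cases, let $u_k$ be the first time at which $\int_{u_0}^u|H|^2$ reaches $k$. By Proposition 3.1(a), the total integral up to $u^+$ is at most $CN_1$ and $Cy$, respectively.

Thus, on our event, the grid reaches $u^+$ within a deterministic number $n$ of steps, where $n\le CN_1$ if $\ell\le x$ and $n\le Cy$ otherwise. In all cases, $\int|H|^2$ over one step, stopped at $\zeta$, is at most $C$.

Choose $k\le n$ with $s\in[u_{k-1},u_k]$. For $d\in\mathcal E$, we can write $\delta_u=q^\top H_u$ on this step, with $q$ independent of $u$ and $|q|\le C$. This follows from Step 2. In the first case, we also use $|\delta_{u_{k-1}}|\le|\delta_s|+C|H_s|\le CB$. Consequently,
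$$\mathcal L_{[s,u_k]}(d)\le G_k:=C\sup_{u_{k-1}\le u\le u_k}\Big|\int_{u_{k-1}\wedge\zeta}^{u\wedge\zeta}H\,dW\Big| .$$
The variable $G_k$ is $\mathcal F_{u_k}$-measurable. The exponential martingale inequality gives $E(e^{G_k}\mid\mathcal F_\nu)\le C$.

**Step 4: the maximal inequality.** For $u\ge u_k$, the process
$$M_u^k=\int_{\mathcal D_{u_k}}\pi(d)\exp\big\{d^\top r_{[u_k,u]}-\tfrac12d^\top Q_{[u_k,u]}d\big\}\,\mathrm dd$$
is a non-negative supermartingale. Its initial value is the mass bounded in Step 2. Since $u_k\in I$, (B.1) shows that our event implies $\sup_uM_u^k\ge ce^{y-G_k}$ for some $k\le n$.

Apply the maximal inequality conditionally on $\mathcal F_{u_k}$, average over $G_k$, and sum over $k$. The product of $n$ and the mass is at most $Cw(\ell,y)$. ∎

*Proof of Proposition 4.2.* Index scales by $v=\log(T/\ell)$. These values form an arithmetic progression in $[0,\log(2T/h)]$, and there are at most $Ce^v$ boxes at scale $v$. Put $\varepsilon_T=e^{\beta^*-\beta}\to0$. For $y\le2x$,
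$$w(\ell,y)\le CN(h),\qquad w(\ell,y)\le C(1+v+y)^{3p/2+2}.\tag{B.3}$$
The second bound uses $v\ge x/2$ when $\ell\le x$.

**Step 1: truncation.** Fix $A'>0$ and let $Y(v)=\min(\beta,3v/2+A')$. Sum Proposition 4.1 over all boxes. The probability that $\zeta=\infty$ and some interval at some scale $v$ has $\Lambda\ge Y(v)$ is at most
$$C\varepsilon_T+C(1+A')^{3p/2+2}e^{-A'}.\tag{B.4}$$
This proves the assertion for $k=0$, since then $v$ is bounded.

Now fix $A>0$, and allow constants to depend on $A$ and $A'$. We bound the probability that $\zeta=\infty$ and some chain with $k\ge1$ satisfies $\Lambda(I_i)<Y(v_i)$ for all $i$ and $\sum_i\Lambda(I_i)\ge k\beta/2-A$.

**Step 2: given boxes and levels.** Fix boxes $\mathcal B_i\ni I_i$ and integers $y_i=\lfloor\Lambda(I_i)\rfloor$. Put $\nu_{-1}=0$. Let $\nu_i$ be the earliest right endpoint of an interval in $\mathcal B_i$ that starts at or after $\nu_{i-1}$ and has $\Lambda\ge y_i$. These are stopping times, and the existence of the chain implies $\nu_k<\zeta$. Successive conditioning in Proposition 4.1 bounds its probability by $\prod_iCw(\ell_i,y_i)e^{-y_i}$.

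Multiply this bound by
$$\exp\Big\{\tfrac32\Big(\sum_iy_i-k\beta/2+A+k+1\Big)\Big\}\ge1$$
and sum over $y_i\le Y(v_i)$. The result is at most $C^ke^{-3k\beta/4}\prod_iF(v_i)$, where, by (B.3),
$$F(v):=\sum_{0\le y\le Y(v)}w(\ell,y)e^{y/2}\le C\min\{N(h)e^{\beta/2},\,e^{4v/5}\}.\tag{B.5}$$

**Step 3: counting boxes.** Fix the scales, and let $i^*$ minimise $v_i$. The two end boxes have $O(1)$ choices. Given a box of scale $v$, an adjacent box of scale $v'$ has at most $Ce^{(v'-v)_+}$ choices. Working from both ends towards $i^*$ gives at most
$$C^k\exp\Big\{v_{i^*}-\tfrac12(v_0+v_k)+\tfrac12\sum_{i=1}^k|v_i-v_{i-1}|\Big\}$$
sequences of boxes. Also $e^{v_{i^*}}\le C(k+1)$, because the chain has length of order $T$.

By (B.5), the end factors $e^{-v/2}F(v)^{1/2}$ are bounded. The total probability is therefore at most
$$\sum_{k\ge1}C^k\sum_{v_0,\dots,v_k}\prod_{i=1}^k\Psi(v_{i-1},v_i),\qquad\Psi(v,v')=e^{|v-v'|/2-3\beta/4}\{F(v)F(v')\}^{1/2}.$$
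For $v\ge v'$, apply the first bound of (B.5) to $v$ and the second to $v'$:
$$\Psi(v,v')\le C\{N(h)e^{v-\beta}\}^{1/2}e^{-v'/10}.$$
Hence $\sum_{v,v'}\Psi(v,v')\le C\sqrt{\varepsilon_T}$, and the total is at most $\sum_{k\ge1}(C\sqrt{\varepsilon_T})^k\to0$. Finally, let $A'\to\infty$ in (B.4). ∎

## Appendix C. Proof of the lower bound

*Proof of Proposition 4.3.* Write $L(t)-aX_t$ for the drift in the first regime, and evaluate $\alpha,\rho,N_0,N_1,B$ at $\ell=h$. Fix $K_0$ and consider a block $[u_0,u_0+A_0h]$ in this regime. We show that, on $\{|X_{u_0}|\le K_0\}$,
$$P\big(\exists\,I\text{ in the block}:|I|\ge h,\ \Lambda(I)\ge y\mid\mathcal F_{u_0}\big)\ge cN_0N_1e^{-y}.\tag{C.1}$$
Until Step 5, all probabilities are conditional on $\mathcal F_{u_0}$.

**Step 1: the alternatives.** Choose $K_2\ge\|L\|_\infty/a$ so that $P(|X_u|\le K_2)\ge0.9$ for each $u\ge u_0$ in the regime. Choose $c_1$ so that $\tilde g\in V$ and $|\tilde g|\le c_1$ imply $\|\tilde g'+a\tilde g\|_\infty\le a/2$. We shall fix a small $\epsilon\in(0,1)$, and then large $K_1\ge1$ and $A_0\ge3$.

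Put $\Delta=K_1/B^2$ and $u_k=u_0+k\Delta$ for $1\le k\le\lfloor N_1/K_1\rfloor$. Thus $u_k\le u_0+h$. Let $\bar b=\epsilon\sqrt{\alpha x/h}$, and let $\mathcal D_k$ consist of the parameters $d=(bg,b)$ with $\bar b\le b\le2\bar b$ and
$$g=K_2+\sqrt{\epsilon\alpha}\,(\rho q+\tilde g),\qquad1\le q\le2,\quad\tilde g\in V,\quad\tilde g(u_k)=0,\quad|\tilde g|\le c_1 .$$
For fixed $\epsilon$, its volume satisfies
$$|\mathcal D_k|\ge c\,\bar b^{\,p+1}\rho\,\alpha^{p/2}.\tag{C.2}$$

Under $P_{k,d}$, add $\delta=b(g-X)$ to the drift from time $u_k$ onwards. Then $dW=\delta\,dt+d\tilde W$ after $u_k$, where $\tilde W$ is a $P_{k,d}$-Brownian motion. Let $P_k$ be the uniform mixture over $\mathcal D_k$. Both drifts are linear in $X$, so Girsanov's theorem applies, and the density of $P_k$ on $\mathcal F_t$ is
$$M_t^k=|\mathcal D_k|^{-1}\int_{\mathcal D_k}e^{\mathcal L_{[u_k,t]}(d)}\,\mathrm dd .$$

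In Steps 2 and 3, work under $P_{k,d}$, given $\mathcal F_{u_k}$, on the event $|X_{u_k}|\le K_2$. All bounds are uniform in $k$ and $d$. The process $U=g-X$ solves
$$dU=(\psi-\lambda U)dt-d\tilde W,\qquad\lambda=a+b,\quad\psi=g'+ag-L.\tag{C.3}$$
Using $\rho^2\alpha\le h$, we have, with constants independent of $\epsilon$,
$$c(1+\epsilon\alpha)\le\lambda\le C\alpha,\qquad\rho\sqrt{\epsilon\alpha}\le U_{u_k}\le C\sqrt h,\qquad\|\psi\|_\infty^2\le C\lambda.\tag{C.4}$$
If $\rho=1$, then also $\psi\ge(a/2)\sqrt{\epsilon\alpha}$.

**Step 2: the level $y$ is reached at a suitable time.** Put $t_0=u_0+2h$ and $t_1=u_0+A_0h$. By (C.3) and (C.4), $EU_{u_k+u}^2\le C(he^{-2\lambda u}+1/\lambda)$. Therefore
$$E\int_{u_k}^{u_0+jh}\delta^2\le Cjb^2h/\lambda\le Cj\epsilon x,\qquad j\ge2.\tag{C.5}$$

At the true alternative $d$, we have $\mathcal L(d)=\frac12\int\delta^2+\int\delta\,d\tilde W$. By (C.5), the stochastic integral is $O_p(\sqrt x)$. The variable $M^k_{t_0}\exp\{-\mathcal L_{[u_k,t_0]}(d)\}$ has mean one. Markov's inequality and (C.5) now show that, for small enough $\epsilon$,
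$$M_{t_0}^k\le e^{x/4}\quad\text{with probability at least }0.9-o(1).\tag{C.6}$$
Fix this $\epsilon$. Constants may depend on it from now on.

Apply Lemma A.1 with $n$ of order $\alpha h$ and of order $A_0\alpha h$, noting that $\alpha h\ge x$. With probability tending to one,
$$R^2_{[u_k,t_0]}\ge ch/\alpha,\qquad R^2_{[u_k,t_1]}\ge cA_0h/\alpha,\tag{C.7}$$
where $c$ does not depend on $A_0$. The second inequality gives $\int_{u_k}^{t_1}\delta^2\ge b^2R^2_{[u_k,t_1]}\ge cA_0x$. Choose $A_0$ so that this is at least $6x$. Then $\Lambda([u_k,t_1])>2x\ge y$ with probability tending to one.

Define $\nu_k=\inf\{t\ge t_0:\Lambda([u_k,t])\ge y\}$. On the events just described, $\nu_k\le t_1$ and
$$M_{\nu_k}^k\le Ce^y/N_0.\tag{C.8}$$
If $\nu_k=t_0$, this follows from (C.6), because $y\ge x/3$. Otherwise $\Lambda([u_k,\nu_k])=y$ by continuity. Extending the Gaussian integral to $\mathbb R^{p+1}$, and using (3.1), (C.2) and (C.7), gives
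$$M_{\nu_k}^k\le\frac{Ce^y}{|\mathcal D_k|\sqrt{\det Q_{[u_k,t_0]}}}\le\frac{Ce^y}{\bar b^{\,p+1}\rho\,\alpha^{(p-1)/2}h^{(p+1)/2}}\le\frac{Ce^y}{N_0}.$$

**Step 3: the starting times can be distinguished.** Put $\bar\lambda=a+2\bar b$. From (C.3),
$$EU_{u_k+u}=U_{u_k}e^{-\lambda u}+\int_0^ue^{-\lambda(u-v)}\psi(u_k+v)\,dv .$$
If $\rho=1$, the integral is non-negative. If $\rho<1$, it is $O(\lambda^{-1/2})=o(1)$, whereas $U_{u_k}\ge\sqrt{\epsilon h_0}$. Since $\bar b\rho\sqrt\alpha=\epsilon B$, it follows that
$$E\delta_{u_k+u}\ge cB\quad\text{for }u\le1/\bar\lambda .$$
When $\rho=1$, the lower bound on $\psi$ also gives $EU_{u_k+u}\ge c\sqrt\alpha\min(1,1/\lambda)$. Hence
$$E\delta_{u_k+u}\ge cB/\alpha\quad\text{for all }u\ge0,\text{ if }\rho=1 .$$

The variable $(W_{u_k+u}-W_{u_k})/\sqrt u$ is Gaussian. Its variance is at most one, because the coefficient of $d\tilde W_{u_k+v}$ in its numerator is $1-(b/\lambda)(1-e^{-\lambda(u-v)})\in[0,1]$.

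For each integer $1\le i\le N_1/K_1$, we choose $u=\eta_i\le i\Delta$ so that its squared mean is at least $c\sqrt{iK_1}$.

* If $\rho=1$ and $iK_1\ge\alpha^4$, take $\eta_i=i\Delta$. The squared mean is at least $ciK_1/\alpha^2$, which suffices.
* Otherwise take $\eta_i=\min(i\Delta,1/\bar\lambda)$. The squared mean is at least $c\min(iK_1,B^2/\alpha)$. When $\rho=1$, we have $B^2/\alpha=\alpha^2>\sqrt{iK_1}$. When $\rho<1$, we have $B^2/\alpha=x=\sqrt{N_1}\ge\sqrt{iK_1}$.

The mean is thus at least $2\gamma_i$, where $\gamma_i=c(iK_1)^{1/4}$ and $c$ does not depend on $K_1$.

**Step 4: disjoint events.** For $j<k$, put $Z_{jk}=(W_{u_j+\eta_{k-j}}-W_{u_j})/\sqrt{\eta_{k-j}}$. Define
$$E_k=\{Z_{jk}<\gamma_{k-j}\text{ for all }j<k\}\cap\{Z_{kj}\ge\gamma_{j-k}\text{ for all }j>k\}.$$
These events belong to $\mathcal F_{t_0}$ and are pairwise disjoint. Under $P_k$, each $Z_{jk}$ with $j<k$ is standard normal, since it involves only times before $u_k$. Step 3 handles $j>k$. For large $K_1$,
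$$P_k(E_k^c,\ |X_{u_k}|\le K_2)\le2\sum_{i\ge1}e^{-\gamma_i^2/2}\le0.1 .$$

Let $E_k'$ be the intersection of $E_k$, $\{\nu_k\le t_1\}$ and (C.8). Steps 1 and 2 give $P_k(E_k')\ge0.7-o(1)$. Changing measure at $\nu_k\wedge t_1$,
$$\tfrac12\le P_k(E_k')=E\big(M_{\nu_k}^k\mathbf 1_{E_k'}\big)\le Ce^yN_0^{-1}P(E_k').$$
Each $E_k'$ supplies the interval $[u_k,\nu_k]$, whose length is at least $h$. Summing over the $\lfloor N_1/K_1\rfloor$ disjoint events proves (C.1).

**Step 5: many blocks.** Place $n\asymp T/h$ consecutive blocks in the middle third of the first regime. By the concentration argument for (A.1), the sum of $X^2$ over their starting times is at most $Cn$ with probability tending to one. Here $C$ does not depend on $A_0$. Take $K_0^2=2C$, so that at least half of the blocks then start with $|X|\le K_0$.

Let $q_T$ be the right side of (C.1), and let $n'$ count these blocks. Successive conditioning gives
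$$E\big[\mathbf 1\{\text{no block contains a suitable interval}\}\,e^{q_Tn'}\big]\le1 .$$
The probability that no block contains one is therefore at most $e^{-q_Tn/2}+o(1)$. Since $q_Tn\asymp e^{\beta^*-y}$, the proof is complete. ∎

## Appendix D. Proof of Proposition 5.1

Let $J$ be an interval as in Proposition 3.2, with true parameter $\theta'$. Completing the square gives
$$\mathcal L_J(\theta)\le\begin{cases}CK_T^3x^{4/5}-|J|\,|\theta-\theta'|^2/(4K_T),&|J|\ge h_1,\\CK_T|\theta-\theta'|,&|J|<h_1.\end{cases}\tag{D.1}$$

**Part (i): no change point is missed.** Choose $D=o(T)$ with $h+\beta+x=o(D)$. Suppose that an optimal partition has no point within $D$ of $\tau_j$. Inserting $\tau_j-D/2$, $\tau_j$ and $\tau_j+D/2$ gives an admissible partition. By subadditivity and non-negativity of $\Lambda$, and by (D.1), the sum $\sum\Lambda$ increases by at least
$$-\Lambda([\tau_j-D/2,\tau_j+D/2])\ge\frac{D\,|\theta^{(j+1)}-\theta^{(j)}|^2}{16K_T}-CK_T^3x^{4/5}.$$
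This exceeds $3\beta/2$ with probability tending to one, contradicting optimality. Hence, with probability tending to one, every optimal partition has a point within $D$ of each $\tau_j$. In particular, $P(\hat m<m^0)\to0$.

**Part (ii): sufficiency.** Let $\beta-\beta^*\to\infty$. Raising the penalty cannot increase the optimal number of change points, and $2x-\beta^*\to\infty$. We may therefore assume $\beta\le2x$. Take $D=(h+x)\sqrt x$ and an optimal partition as in Part (i).

Choose a cut $t_j^\pm$ within $h/2$ of each time $\tau_j\pm2D$. Use a point of the partition if one is available, and otherwise insert $\tau_j\pm2D$ itself. All intervals of the refined partition have length at least $h/2$, and $\sum\Lambda$ has not decreased.

Call $[t_j^-,t_j^+]$ a *zone*, and let $n_j\ge1$ count the original partition points in it. Its *surplus* is $n_j-1$. Each of the $m^0+1$ remaining stretches carries a chain, and its surplus is its number of interior points. The surpluses add up to $\hat m-m^0$.

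The *score* of a zone or stretch is its sum of $\Lambda$ minus $\beta/2$ times its surplus. Comparison with the true partition shows that the total score is non-negative. It suffices to prove two claims, uniformly over partitions: scores with zero surplus are at most $O_p(1)$, and scores with positive surplus tend to $-\infty$ in probability. For stretches, both claims are Proposition 4.2.

*Zones with $n_j\ge2$.* Every pure interval that can occur in a zone belongs to one of $O(x^{3/2})$ deterministic boxes. By Proposition 4.1, all these intervals have $\Lambda\le\sqrt x$ with probability tending to one.

An interval with $\tau_j$ in its interior has length at least $h$, so one of its two sides has length at least $h_1$. Adding the bounds (D.1) for the two sides gives $\Lambda\le O_p(x^{4/5})$. The zone has at most $n_j+1\le3(n_j-1)$ intervals. Its score is thus at most $(n_j-1)\{O_p(x^{4/5})-\beta/2\}$, which tends to $-\infty$ because $\beta\ge x/2$.

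*Zones with $n_j=1$.* The cuts are exactly $\tau_j\pm2D$, and the single point lies within $D$ of $\tau_j$. One of the two intervals is pure and belongs to one of $O(1)$ boxes of scale larger than $x$. It has $\Lambda=O_p(1)$ by Proposition 4.1.

The other interval is $J\cup J'$, where $J$ and $J'$ meet at $\tau_j$, $|J|=2D$ and $|J'|\le D$. Let $\theta'\ne\theta''$ be their true parameters. There are only two possibilities for $J$, so $r_J=O_p(\sqrt D)$. Proposition 3.2 gives
$$\mathcal L_J(\theta)\le O_p(1)-\frac D{2K_T}|\theta-\theta'|^2,$$
$$\mathcal L_{J'}(\theta)\le|\theta-\theta''|\Big\{CK_T(1+|J'|)^{3/5}-\frac{|J'|\,\mathbf 1\{|J'|\ge h_1\}}{2K_T}|\theta-\theta''|\Big\}.$$
If $|\theta-\theta''|\le|\theta'-\theta''|/2$, the sum is at most $O_p(D^{3/5})-cD/K_T$, which tends to $-\infty$. Otherwise the expression in braces is at most $O_p(1)$, uniformly in $J'$. The sum is then at most
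$$O_p(1)(1+|\theta-\theta'|)-\frac D{2K_T}|\theta-\theta'|^2\le O_p(1).$$
This proves both claims, and hence $P(\hat m=m^0)\to1$.

**Part (iii): necessity.** If $\beta>2x-1$, then $e^{\beta^*-\beta}\to0$ and (5.1) is trivial. Otherwise apply Proposition 4.3 with $y=\max(\beta+1,x/3)$. Since $\beta^*\ge x/2$, with probability at least the right side of (5.1) it supplies an interval $I$ with $\Lambda(I)\ge\beta+1$.

Suppose that an optimal partition has at most $m^0$ points. Use Part (i) with $D=(h+x)\sqrt x$. Outside an event of vanishing probability, the first interval of the partition is $[0,t]$ with $|t-\tau_1|\le D$, where $\tau_1=T$ if $m^0=0$. Its fitted parameter satisfies
$$\hat\theta-\theta^{(1)}=Q_{[0,t]}^{-1}\Big\{r_{[0,t]}+\mathbf 1\{t>\tau_1\}\,Q_{[\tau_1,t]}(\theta^{(2)}-\theta^{(1)})\Big\}=O_p(\sqrt{x/T}).$$
This follows from (3.2) applied to $[0,\tau_1/2]$, Doob's inequality and Proposition 3.2.

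On $\{\zeta=\infty\}$, we have $|r_I|^2\le2\Lambda(I)\operatorname{tr}Q_I\le C\sqrt T\,\Lambda(I)$. Hence, outside an event of vanishing probability,
$$\mathcal L_I(\hat\theta)\le|\hat\theta-\theta^{(1)}|\,|r_I|\le T^{-1/5}\sqrt{\Lambda(I)} .$$
Insert the two endpoints of $I$, refit on $I$, and keep $\hat\theta$ on the rest of $[0,t]$. The new partition is admissible. Its log likelihood is larger by at least
$$\Lambda(I)-T^{-1/5}\sqrt{\Lambda(I)}>\beta,$$
while the two added points cost exactly $\beta$. This contradicts optimality and proves (5.1).

If $\beta-\beta^*$ does not tend to infinity, it is bounded above along a subsequence. By (5.1), $P(\hat m>m^0)$ stays bounded away from zero along that subsequence. ∎
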